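\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\dist}{\mathit{dist}}

\begin{document}

\title{A Short Proof for the Strong Price of Anarchy\\
  in Penalized Network Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In the penalized network creation game each of $n$ players buys edges
  at price $\alpha>0$, pays the distance to every player he can reach,
  and pays a penalty $\beta>1$ for every other player. Brandes, Hoefer
  and Nick proved that every strong equilibrium costs at most 4 times
  the social optimum. We give a short, self-contained proof of this
  theorem for all $n$, $\alpha$ and $\beta$. It needs neither the
  classification of optimal networks nor the strong price of anarchy of
  the game with infinite penalties. A separate refinement of the
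  argument lowers the constant from 4 to 2.
\end{abstract}

\section{Introduction}

Many networks are built by their own participants, and one would like to
know how much is lost by the absence of a planner. A standard setting
for this question is the network creation game (NCG) of Fabrikant et
al.~\cite{Fabri03}, in which players weigh the price of their edges
against their distances to everyone else. Its price of anarchy is at
most $2^{O(\sqrt{\log n})}$~\cite{Albers06,Demaine07}, and a recent
preprint of Alimi et al.~\cite{Alimi26} shows that it is not constant.
Strong equilibria~\cite{Aumann59}, which withstand deviations of
coalitions, behave better. For them Andelman et al.~\cite{Andelman09}
obtained an upper bound of 2, and Janus and de Keijzer~\cite{Janus17} a
lower bound of $3/2$.

Brandes, Hoefer and Nick~\cite{BHN08} introduced the \emph{penalized}
game (PCG), in which an unreachable player costs a finite amount
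$\beta$. They showed that its price of anarchy can be $\Theta(n)$,
whereas its strong price of anarchy is at most
4~\cite[Theorem~5.2]{BHN08}. The latter theorem is our subject, and we
know of no other proof of it and no better constant. The original proof
starts from a classification of the social
optima~\cite[Theorem~4.1]{BHN08} and has one branch for each of them.
The branch for the complete graph relies on an analysis of Nash
equilibria~\cite[Theorem~4.4]{BHN08}, and the one for the empty graph on
a cost estimate from~\cite{Albers06,Andelman09}. The branch for the star
combines a reduction to components~\cite[Lemma~4.2]{BHN08}, the theorem
of Andelman et al., and a count of disconnected pairs.

Our proof keeps three ingredients of the original one: the cost estimate
of Albers et al.~\cite{Albers06}, which we prove again in a few lines,
and the joint deviations to a star and to isolated vertices. Two
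observations replace the rest. First, a single lower bound holds for the
cost of all states, so we never need to know which network is optimal.
Second, in a disconnected equilibrium nobody gains from buying one edge
to another component, and this bounds $\beta n$. We can then afford to
charge the penalty to \emph{every} pair of players, connected or not.
Both observations appear in Section~\ref{sect:model}, and the theorem
follows in Section~\ref{sect:SE}. In Section~\ref{sect:two}, which is
not needed for this proof, we improve the bound to 2.
Section~\ref{sect:conclude} discusses the remaining gap.

\section{The Model and Initial Bounds}
\label{sect:model}

A PCG consists of a set $V$ of $n\ge2$ players and parameters $\alpha>0$
and $\beta>1$. In a \emph{state} $s$ each player $v$ buys edges to a set
$s_v\subseteq V\setminus\{v\}$, and these edges form an undirected graph
$G_s$. We call $v$ a \emph{buyer} if $s_v\neq\emptyset$. Let
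$\dist_s(v,w)$ be the distance in $G_s$ if $v$ and $w$ lie in the same
component, and $\beta$ otherwise. The cost of player $v$ is
\[
  c_v(s)=\alpha|s_v|+D(v),\qquad\text{where}\quad
  D(v)=\sum_{w\neq v}\dist_s(v,w).
\]
For a component $C$ we write $c(C)=\sum_{v\in C}c_v(s)$. Thus both
$D(v)$ and $c(C)$ include penalties. The \emph{social cost} is
$c(s)=\sum_{v\in V}c_v(s)$, and $s^*$ denotes a state that minimizes it.

A state is a \emph{strong equilibrium} (SE) if no non-empty coalition
can change its strategies so that each of its members pays strictly
less. It is a \emph{Nash equilibrium} (NE) if this holds for coalitions
of one player. The \emph{strong price of anarchy} is the largest ratio
$c(s)/c(s^*)$ of an SE $s$. We begin with the denominator.

\begin{lemma}
  \label{lem:opt}
  Every state has social cost at least $(n-1)\min\{\beta n,\alpha+n\}$.
\end{lemma}

\begin{proof}
  A component with $k$ players has at least $k-1\ge k(k-1)/n$ edges. So
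  each ordered pair of distinct players in it can be charged $\alpha/n$
  for edges and 1 for distance. Each disconnected ordered pair costs
  $\beta$, and there are $n(n-1)$ ordered pairs in total.
\end{proof}

The next lemma shows that the distance cost of one player controls both
the cost of his component and the penalty. Part~(a) is the argument of
Albers et al.~\cite{Albers06}; see also~\cite[Lemma~4.1]{Andelman09}.

\begin{lemma}
  \label{lem:NE}
  Let $C$ be a component with $k$ players in a NE $s$, and let $r\in C$.
  Then
  \begin{enumerate}
  \item[(a)] $c(C)\le kD(r)+(k-1)(2\alpha+k-2)$, and
  \item[(b)] $\beta n\le\alpha+k+D(r)$, provided that $C\neq V$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Take a breadth-first search tree of $C$ with root $r$, and let
  $t_u$ be the number of children of $u$. All neighbors of $r$ are his
  children, so $c_r(s)\le\alpha t_r+D(r)$. Any other $u\in C$ could
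  switch to buying edges exactly to $r$ and to his own children. He
  would then reach each $w\in C\setminus\{u\}$ within $1+\dist_s(r,w)$
  steps: down the tree if $w$ is his descendant, and through $r$
  otherwise. His penalties would equal those of $r$. As $s$ is a NE and
  $\dist_s(r,u)\ge1$,
  \[
    c_u(s)\le\alpha(t_u+1)+(k-1)+D(r)-\dist_s(r,u)
    \le\alpha(t_u+1)+D(r)+k-2 .
  \]
  Now sum over $C$ and use $\sum_{u\in C}t_u=k-1$.

  (b) If a player outside $C$ buys one more edge, to $r$, his cost
  changes by
  \[
    \alpha+\sum_{w\in C}(1+\dist_s(r,w))-\beta k
    =\alpha+k+D(r)-\beta n .
  \]
  In a NE this is non-negative.
\end{proof}

\section{Strong Equilibria}
\label{sect:SE}

\begin{theorem}[Brandes, Hoefer and Nick~\cite{BHN08}]
  \label{theo:four}
  Every SE $s$ of a PCG satisfies $c(s)\le4c(s^*)$.
\end{theorem}

\begin{proof}
  All players could jointly form a star in which each leaf buys his own
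  edge. Nobody would pay more than $\alpha+2n-3$, so some player $v$ has
  \begin{equation}
    \label{eq:star}
    D(v)\le\alpha+2n-3 .
  \end{equation}
  The buyers in a component $C$ with $k\ge2$ players could jointly
  delete all its edges. Each would then pay $\beta(n-1)$, so some buyer
  $r\in C$ has
  \begin{equation}
    \label{eq:delete}
    \alpha+D(r)\le\beta(n-1).
  \end{equation}
  Inserting this into Lemma~\ref{lem:NE}(a) gives
  \begin{equation}
    \label{eq:comp}
    c(C)\le k\beta(n-1)+(k-1)(\alpha+k-2),
  \end{equation}
  which is also true for $k=1$. Summing over all components, we obtain
  \begin{equation}
    \label{eq:total}
    c(s)\le(n-1)(\beta n+\alpha+n).
  \end{equation}

  Since $D(r)\ge n-1$ and $\beta>1$, inequality~\eqref{eq:delete}
  implies $\alpha+n\le\beta n$. Hence, if $\beta n<\alpha+n$, then $s$
  has no edges and is optimal by Lemma~\ref{lem:opt}. Otherwise, by the
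  same lemma, it suffices to show $c(s)\le4(n-1)(\alpha+n)$. For this we
  apply Lemma~\ref{lem:NE} to the player $v$ from~\eqref{eq:star}. If
  $G_s$ is connected, part~(a) yields
  \[
    c(s)\le n(\alpha+2n-3)+(n-1)(2\alpha+n-2)\le(n-1)(4\alpha+3n).
  \]
  If $G_s$ is disconnected, part~(b) yields $\beta n\le2\alpha+3n$, and
  \eqref{eq:total} becomes $c(s)\le(n-1)(3\alpha+4n)$.
\end{proof}

\section{An Improved Bound}
\label{sect:two}

The proof of Theorem~\ref{theo:four} is complete. We now show that with
some more work the same inequalities give the constant 2. The term
$\alpha$ in~\eqref{eq:star} appears because the star asks players to pay
who previously paid for no edge. It can be avoided by letting the buyers
rearrange their edges into a tree of depth two, an idea that goes back
to the analysis of the NCG in~\cite{Andelman09}. In a disconnected state
we must check that there are enough edges to do so. This step repeats
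the argument of~\cite[Lemma~3.3]{BHN08}.

\begin{lemma}
  \label{lem:center}
  Let $s$ be an SE and $\beta>2$. Then some player $v$ has
  $D(v)\le3n-5$, or there is an isolated player and
  $\beta(n-1)\le\alpha+3n-5$.
\end{lemma}

\begin{proof}
  Let the coalition $B$ consist of all buyers and all isolated players.
  Give each $u\in B$ a budget of $q_u=\max\{|s_u|,1\}$ edges. We claim
  that $\sum_{u\in B}q_u\ge n-1$. This is clear if $G_s$ is connected.
  Otherwise it suffices to show that every non-isolated player $w$
  belongs to some $s_u$. Suppose that $w$ does not, and let $C$ be his
  component. Then $w$ could isolate himself, so $c_w(s)\le\beta(n-1)$. A
  player outside $C$ who adds $s_w$ to his strategy reaches $w$ in two
  steps and every other $y\in C$ within $\dist_s(w,y)$ steps. His cost
  changes by at most
  \[
    \alpha|s_w|+2+\sum_{y\in C}\dist_s(w,y)-\beta|C|
    =c_w(s)+2-\beta n\le2-\beta<0 .
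  \]
  This contradiction proves the claim.

  Now fix $z\in B$ and let $B$ deviate as follows. All old edges are
  deleted, and each member other than $z$ buys an edge to $z$. The
  remaining budgets add up to at least $n-|B|$, so each non-member can
  be attached by an edge that some member buys. In the resulting tree
  every member has a neighbor and reaches all players within three
  steps, so his distance cost is at most $1+3(n-2)=3n-5$. Some $v\in B$
  does not gain, and thus $\alpha|s_v|+D(v)\le\alpha q_v+3n-5$. This is
  the first alternative if $v$ is a buyer, and the second if $v$ is
  isolated.
\end{proof}

\begin{theorem}
  \label{theo:two}
  Every SE $s$ of a PCG satisfies $c(s)\le2c(s^*)$.
\end{theorem}

\begin{proof}
  We have seen that $s$ has no edges or $\alpha+n\le\beta n$. Together
  with~\eqref{eq:total} this gives
  \begin{equation}
    \label{eq:empty}
    c(s)\le2\beta n(n-1).
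  \end{equation}

  First let $\alpha<2$. In any state we can charge $1+\alpha/2$ to each
  adjacent ordered pair, and other connected pairs have distance at
  least 2. Hence $c(s^*)\ge n(n-1)\min\{\beta,1+\alpha/2\}$. In $s$, two
  players of one component have distance at most $\alpha+1$, or one of
  them would buy the direct edge. If $G_s$ is disconnected, then
  $\beta\le\alpha+1$, or a player would buy edges to everyone outside
  his component. An adjacent ordered pair accounts for at most
  $\alpha+1$, including the edge. So $c(s)\le n(n-1)(\alpha+1)$, and
  with~\eqref{eq:empty} the bound follows.

  Now let $\alpha\ge2$. In any state, the edges and internal distances
  of a component with $k$ players and $m$ edges cost at least
  $\alpha m+2m+2(k(k-1)-2m)=(\alpha-2)m+2k(k-1)$, as in~\cite{Fabri03}.
  Using $m\ge k(k-1)/n$ as in Lemma~\ref{lem:opt}, we get
  \[
    c(s^*)\ge(n-1)\min\{\beta n,\alpha+2n-2\}.
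  \]
  If the minimum is $\beta n$, we are done by~\eqref{eq:empty}.
  Otherwise $\beta>2$, and it suffices to show
  \begin{equation}
    \label{eq:goal}
    c(s)\le2(n-1)\alpha+4n^2-8n+4 .
  \end{equation}
  We distinguish the two alternatives of Lemma~\ref{lem:center}.

  \begin{description}
  \item[Case 1:] Some player $v$ has $D(v)\le3n-5$. Let $A$ be his
    component, $a=|A|$, and $\mu=2\alpha+4n-8$. By
    Lemma~\ref{lem:NE}(a),
    \[
      c(A)\le a(2\alpha+3n+a-8)-2\alpha+2\le a\mu-2\alpha+2 .
    \]
    Let $C$ be any other component, with $k\le n-a$ players.
    Lemma~\ref{lem:NE}(b) for $v$ and $\beta>2$ give
    $\beta(n-1)\le\alpha+a+3n-7$, so by~\eqref{eq:comp}
    \[
      c(C)\le k\bigl(\beta(n-1)+\alpha+k-1\bigr)
      \le k(2\alpha+3n+a+k-8)\le k\mu .
    \]
    In total $c(s)\le n\mu-2\alpha+2=2(n-1)\alpha+4n^2-8n+2$.

  \item[Case 2:] There is an isolated player and
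    $\beta(n-1)\le\alpha+3n-5$. As there are at least two components,
    summing~\eqref{eq:comp} gives
    \[
      c(s)\le n(\alpha+3n-5)+(n-2)(\alpha+n-2)
      =2(n-1)\alpha+4n^2-9n+4 .
    \]
  \end{description}
  In both cases~\eqref{eq:goal} holds.
\end{proof}

\section{Conclusions}
\label{sect:conclude}

The bound of 4 on the strong price of anarchy of the PCG follows from
two unilateral deviations, two joint deviations, and a count of edges. A
more careful choice of coalition gives the bound 2, which equals the
best bound we know of for the NCG. Any smaller constant would also
improve that bound. Indeed, let $s$ be an SE of the NCG and choose
$\beta>c(s)$. In a disconnected state every player then pays more than
$c(s)$, so $s$ is an SE of the PCG and the optimum is unchanged. For the
same reason the examples of~\cite{Janus17} carry over to the PCG. The
supremum of its strong price of anarchy over all $n$, $\alpha$ and
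$\beta$ therefore lies between $3/2$ and 2. We leave its exact value
open.

\end{document}
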